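# A Simple Analysis of Distribution-Free Testing for Monomials

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dolev and Ron (*Theory of Computing, 2011*) proved that monotone monomials and general monomials over $n$ variables have distribution-free testers with one-sided error and query complexity $O(\sqrt n\log n/\varepsilon)$. We give a short proof of this theorem, for the same testers. Earlier arguments pass through weighted vertex covers, which they handle by an iterative probabilistic construction or by linear programming duality. We instead run an online learner on an imaginary sample. If the function is far from every monomial, then the learner keeps making mistakes, and all but $n$ of them group into disjoint witnesses of size at most two. The tester's sample is a random subsample of the imaginary one, and is likely to retain a witness. The only tail bound used is Markov's inequality.

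**Key words and phrases:** property testing, distribution-free testing, monomials, online learning

## 1 Introduction

A distribution-free tester for a class of Boolean functions may query an unknown function $f$ and draw points from an unknown distribution $D$. It should accept if $f$ is in the class, and reject if every member of the class disagrees with $f$ on a set of $D$-weight greater than $\varepsilon$. The model was introduced by Goldreich, Goldwasser and Ron [9], who observed that testing is no harder than proper learning. For monomials over $n$ variables, learning gives a tester whose complexity is linear in $n$. Dolev and Ron [5] showed that one can do much better: $O(\sqrt n\log n/\varepsilon)$ queries suffice, with one-sided error, both for monotone monomials and for general monomials.

**Our results.** We give a new, self-contained proof of this result [5, Theorems 3.8 and 4.10]. The testers are those of Dolev and Ron, and our contribution is the analysis. It consists of one counting lemma (Lemma 3.3) and one subsampling step (the proof of Theorem 3.4).

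**Earlier proofs.** Dolev and Ron associate a *violation hypergraph* with $f$, and show that all its vertex covers are heavy when $f$ is far from the class. Assuming that the tester often accepts, they then build a light cover in about $\sqrt n$ iterations. Each iteration uses the probabilistic method, supported by a coupling and a Chernoff bound.

Chen and Xie [4] replaced the hypergraph by a bipartite graph. Chen, Fei and Patel [3, Lemma 2.1] isolated the core of the argument as a birthday-paradox lemma for bipartite graphs whose vertex covers are all heavy, and proved it in a different way. They obtain a fractional matching by linear programming duality, bound the size of its support, and reduce to the classical birthday paradox (see the account by Fei [6, Section 2.2]). Combining the bipartite graph with this lemma is the simplest earlier route to the theorem that we know of.

The proof below needs neither half of that route. It does not relate distance to vertex covers, and it uses no lemma about sampling from weighted graphs.

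**Our proof: Ideas and techniques.** The tester for monotone monomials assigns to each sampled point $x\in f^{-1}(0)$ an index $j(x)$, whose variable must appear in $f$ if $f$ is a monotone monomial. It rejects if the search for this index fails, or if it samples a point $y\in f^{-1}(1)$ with $y_{j(x)}=0$.

Consider a learner that reads a long sample and keeps a monotone monomial as its hypothesis. When it errs on a point $x\in f^{-1}(0)$, it inserts the variable with index $j(x)$. When it errs on a point $y\in f^{-1}(1)$, it deletes a variable that $y$ sets to 0. A deletion and the insertion it undoes form a pair on which the tester would reject, and at most $n$ insertions are outstanding at any time. If $f$ is $\varepsilon$-far from the class, then every hypothesis errs with probability greater than $\varepsilon$. Hence about $n/\varepsilon$ points yield about $n$ disjoint pairs. Now keep each point with probability about $1/\sqrt n$. About $\sqrt n/\varepsilon$ points remain, and each pair survives independently with probability about $1/n$, so some pair is likely to survive.

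Disjointness here refers to *positions in the sample*. A point of large weight simply occurs in many positions, so the individual weights never enter the argument.

**Other related work.** Glasner and Servedio [8] proved a lower bound of $\widetilde\Omega(n^{1/5})$ queries for constant $\varepsilon$. Chen and Xie [4] raised it to $\widetilde\Omega(n^{1/3})$ and gave a tester with $\widetilde O(n^{1/3}/\varepsilon^5)$ queries. Their upper bound is better than that of [5] for constant $\varepsilon$, but does not imply it for all $\varepsilon$.

Several of our ingredients have precedents. Finding one of many disjoint violating pairs by sampling is how Fischer et al. [7] test monotonicity over posets under the uniform distribution. Supplying a learner with counterexamples by random sampling goes back to Angluin [1]. Letting a learner retract earlier examples when they are contradicted is in the spirit of the noise-tolerant closure algorithm of Auer and Cesa-Bianchi [2]. The shift that turns a monomial into a monotone one is from Parnas, Ron and Samorodnitsky [10], and a reduction to the monotone case in the distribution-free model appears in [4]. To our knowledge, what is new is the use of a learner's mistakes to produce disjoint witnesses, which are then subsampled.

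**Organization.** Section 2 fixes the definitions. Section 3 treats monotone monomials, and Section 4 deduces the result for general monomials.

**Further research.** It would be interesting to find an equally short analysis of a tester with $\widetilde O(n^{1/3})$ queries, perhaps with a better dependence on $\varepsilon$ than in [4].

## 2 Preliminaries

Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$, and logarithms are to base 2. For $x\in\{0,1\}^n$ let $Z(x)=\{j: x_j=0\}$. For $Z\subseteq[n]$ let $y(Z)$ be the point whose zero coordinates are exactly those in $Z$.

**Definition 2.1** (Monomials). A *monomial* is a conjunction of literals from $\{x_1,\bar x_1,\dots,x_n,\bar x_n\}$. The *monotone monomials* are the functions $h_J(x)=\bigwedge_{j\in J}x_j$ for $J\subseteq[n]$. The two classes are denoted $\mathcal{MON}$ and $\mathcal{MON}_{\mathcal M}$, respectively.

Thus $h_J(x)=0$ if and only if $Z(x)$ meets $J$. Both classes contain the all-1 function $h_\emptyset$, and $\mathcal{MON}$ contains the all-0 function $x_1\wedge\bar x_1$.

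**Definition 2.2** (Distance). For a distribution $D$ on $\{0,1\}^n$, let $\mathrm{dist}_D(f,h)=\Pr_{x\sim D}[f(x)\ne h(x)]$. For a class $\mathcal F$, let $\mathrm{dist}_D(f,\mathcal F)=\min_{h\in\mathcal F}\mathrm{dist}_D(f,h)$.

**Definition 2.3** (Distribution-free testing). A *distribution-free one-sided-error tester* for $\mathcal F$ receives $n$ and $\varepsilon\in(0,1)$, query access to $f:\{0,1\}^n\to\{0,1\}$, and independent draws from $D$. For every $f$ and $D$, it must always accept if $f\in\mathcal F$, and must reject with probability at least $2/3$ if $\mathrm{dist}_D(f,\mathcal F)>\varepsilon$. Every sampled point counts as a query.

## 3 Distribution-free testing of monotone monomials

### 3.1 Witnesses

We use the search procedure of [5].

> **Algorithm 1. Binary Search** (input: $x\in f^{-1}(0)$)
>
> 1. Set $Z\leftarrow Z(x)$. If $Z=\emptyset$, then *fail*.
> 2. While $|Z|\ge2$, split $Z$ into its $\lfloor|Z|/2\rfloor$ smallest elements, $Z_1$, and the rest, $Z_2$. Replace $Z$ by the first $Z_i$ with $f(y(Z_i))=0$. If there is none, then *fail*.
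> 3. Return the element of $Z$, denoted $j(x)$.

The search is deterministic and makes at most $2\lceil\log n\rceil$ queries. When it succeeds, $j(x)\in Z(x)$.

**Definition 3.1** (Witnesses). A *witness* for $f$ is either

- a single point $x\in f^{-1}(0)$ on which the search fails, or
- a pair $(x,y)$ with $f(x)=0$ and $f(y)=1$, such that the search succeeds on $x$ and $j(x)\in Z(y)$.

**Lemma 3.2.** *A monotone monomial has no witnesses.*

*Proof.* Let $f=h_J$ and $f(x)=0$. Initially $Z$ meets $J$. Whenever $Z$ meets $J$, so does one of its halves, and the search moves to such a half. Hence the search succeeds and $j(x)\in J$. If $f(y)=1$, then $Z(y)$ is disjoint from $J$, so $j(x)\notin Z(y)$. □

### 3.2 The tester

The following is Algorithm 2 of [5], with an explicit constant.

> **Algorithm 2. Monotone Monomials Test**
>
> 1. Draw two independent samples $T$ and $T'$ from $D$, each of $m=\lceil170\sqrt n/\varepsilon\rceil$ points, and query $f$ on them.
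> 2. Run Algorithm 1 on every $x\in T$ with $f(x)=0$.
> 3. *Reject* if some $x\in T$ is a witness, or some $(x,y)\in T\times T'$ is a witness. Otherwise *accept*.

### 3.3 The analysis of the tester for monotone monomials

A witness in a sequence of points occupies one or two positions of the sequence. We call witnesses *disjoint* if no position is used twice.

**Lemma 3.3.** *Suppose that $\mathrm{dist}_D(f,\mathcal{MON}_{\mathcal M})>\varepsilon$, and let $x^1,x^2,\dots$ be independent draws from $D$. Let $\tau$ be the length of the shortest prefix that contains $8n$ disjoint witnesses. Then $\mathrm E[\tau]\le17n/\varepsilon$.*

*Proof.* Read the sequence while maintaining a set $J\subseteq[n]$, initially empty. Each index in $J$ has an *owner*, the position that inserted it. Call position $t$ a *mistake* if $f(x^t)\ne h_J(x^t)$ for the current $J$. We act only on mistakes.

- Suppose $f(x^t)=0$ and $h_J(x^t)=1$. If the search fails on $x^t$, record $x^t$ as a witness. Otherwise $j(x^t)$ lies in $Z(x^t)$, which is disjoint from $J$. Insert $j(x^t)$ into $J$, with owner $t$.
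- Suppose $f(x^t)=1$ and $h_J(x^t)=0$. Take the smallest $j\in J\cap Z(x^t)$, and let $s$ be its owner. Since $j=j(x^s)$, the pair $(x^s,x^t)$ is a witness. Record it and delete $j$ from $J$.

At all times, each past mistake either owns an index currently in $J$ or belongs to exactly one recorded witness. There are at most $n$ owners. So after $17n$ mistakes the recorded witnesses, which are disjoint, occupy at least $16n$ positions, and there are at least $8n$ of them.

Whatever the earlier points are, $h_J$ is a monotone monomial, so the next position is a mistake with probability greater than $\varepsilon$. The expected wait for each successive mistake is therefore at most $1/\varepsilon$, and $\mathrm E[\tau]\le17n/\varepsilon$. □

**Theorem 3.4.** *Algorithm 2 is a distribution-free one-sided-error tester for $\mathcal{MON}_{\mathcal M}$ that makes $O(\sqrt n\log n/\varepsilon)$ queries. If $\mathrm{dist}_D(f,\mathcal{MON}_{\mathcal M})>\varepsilon$, then it rejects with probability at least $3/4$.*

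*Proof.* The tester makes at most $2m+2m\lceil\log n\rceil$ queries, and by Lemma 3.2 it never rejects a monotone monomial.

Suppose that $\mathrm{dist}_D(f,\mathcal{MON}_{\mathcal M})>\varepsilon$, and take $x^1,x^2,\dots$ and $\tau$ as in Lemma 3.3. Let $p=1/(2\sqrt n)$. Color the positions independently of each other and of the points: red with probability $p$, blue with probability $p$, and not at all otherwise. Let $T$ consist of the points in the first $m$ red positions, and $T'$ of those in the first $m$ blue positions. Given the colors, these are $2m$ independent draws from $D$. Thus $T$ and $T'$ are distributed exactly as in Algorithm 2.

Now condition on the points instead. This fixes $\tau$, and we fix $8n$ disjoint witnesses in the first $\tau$ positions. Call a witness *well colored* if it is a single red point, or a pair $(x,y)$ with $x$ red and $y$ blue. Each is well colored with probability at least $p^2=1/(4n)$, independently of the others. Hence

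$$\Pr[\text{none of them is well colored}]\le\Bigl(1-\frac1{4n}\Bigr)^{8n}\le e^{-2}.$$

Let $N$ be the number of colored positions among the first $\tau$. Given the points, $N$ has expectation $2p\tau$. By Lemma 3.3, $\mathrm E[N]\le17\sqrt n/\varepsilon\le m/10$, and Markov's inequality gives

$$\Pr[N>m]\le 1/10 .$$

So with probability at least $1-e^{-2}-1/10>3/4$, one of the witnesses is well colored and $N\le m$. In that case $T$ contains every red point of the prefix and $T'$ contains every blue one, so the tester finds this witness and rejects. □

### 3.4 Disallowing the all-1 function

Dolev and Ron also test the class $\mathcal{MON}_{\mathcal M}\setminus\{h_\emptyset\}$. One way to do so is to reject if $f(0^n)=1$, and otherwise to run Algorithm 2 with distance parameter $\varepsilon/2$ and with $0^n$ added to $T$. Every $h_J$ with $J\neq\emptyset$ vanishes at $0^n$ and has no witnesses, so it is accepted.

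Suppose that $f$ has distance greater than $\varepsilon$ from this class. We may assume that $f(0^n)=0$ and that the search on $0^n$ returns an index $j$, since otherwise we reject.

If $\Pr_{y\sim D}[f(y)=1,\ y_j=0]>\varepsilon/2$, then with probability greater than $3/4$ the sample $T'$ contains such a point $y$, and $(0^n,y)$ is a witness. Otherwise, $\mathrm{dist}_D(f,h_{\{j\}})>\varepsilon$ forces $\Pr_{y\sim D}[f(y)=0]>\varepsilon/2$. Then $f$ has distance greater than $\varepsilon/2$ from $h_\emptyset$ as well, and Theorem 3.4 applies. In both cases we reject with probability at least $3/4$.

## 4 Distribution-free testing of (general) monomials

### 4.1 The tester for general monomials

For $w\in\{0,1\}^n$, let $\bar w$ be its bitwise complement. Define $f_w(x)=f(x\oplus\bar w)$, and let $D_w$ be the distribution of $x\oplus\bar w$ for $x\sim D$. A query to $f_w$ costs one query to $f$, and a draw from $D_w$ costs one draw from $D$.

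> **Algorithm 3. General Monomials Test**
>
> 1. Draw $\lceil3/\varepsilon\rceil$ points from $D$. If $f$ is 0 on all of them, then *accept*. Otherwise let $w$ be any one of them with $f(w)=1$.
> 2. Run Algorithm 2 on $f_w$ and $D_w$, with fresh samples, and return its answer.

This is Algorithm 4 of [5] in shifted coordinates. Indeed, $Z(x\oplus\bar w)$ is the set of coordinates where $x$ and $w$ differ, and $f_w(y(Z))$ is the value of $f$ at $w$ with the coordinates in $Z$ flipped.

### 4.2 The analysis of the tester for general monomials

**Theorem 4.1.** *Algorithm 3 is a distribution-free one-sided-error tester for $\mathcal{MON}$ that makes $O(\sqrt n\log n/\varepsilon)$ queries.*

*Proof.* The query bound follows from Theorem 3.4. If $f$ is a monomial and $f(w)=1$, then every literal of $f$ has the form "$x_j=w_j$". The shift turns this condition into "$x_j=1$". So $f_w$ is a monotone monomial, and the tester accepts.

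Suppose that $\mathrm{dist}_D(f,\mathcal{MON})>\varepsilon$. Since the all-0 function is a monomial, $\Pr_{x\sim D}[f(x)=1]>\varepsilon$, and Step 1 accepts with probability at most $e^{-3}$. For every $w$ and $J$, the function $x\mapsto h_J(x\oplus\bar w)$ is a monomial, so

$$\mathrm{dist}_{D_w}(f_w,h_J)=\Pr_{x\sim D}\bigl[f(x)\ne h_J(x\oplus\bar w)\bigr]>\varepsilon .$$

By Theorem 3.4, Step 2 accepts with probability at most $1/4$, whichever $w$ was chosen. In total the tester accepts with probability at most $e^{-3}+1/4<1/3$. □

### 4.3 Disallowing the all-1 function

To test monomials with at least one literal, use the tester of Subsection 3.4 in Step 2. The proof of Theorem 4.1 applies with $J$ restricted to non-empty sets, because the shift preserves the number of literals and the all-0 function remains in the class.
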